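# Finite Convex Approximations of Distributionally Robust Constraints under Connected Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** Connected uncertainty sets let the moment bounds of each period depend on the preceding realization. Nohadani and Sharma reformulated the resulting distributionally robust constraint as an infinite dimensional problem. We give conservative convex systems with finitely many variables and explicit error bounds. We assume compact convex supports, costs that are maxima of $K$ concave functions, affine centers, convexity conditions on the moment bounds, and an interior condition. When the horizon $T$, the cost range and the interior parameter are fixed, error $\varepsilon$ is reached at size $K^{O(\varepsilon^{-2(T-1)})}$ times a polynomial in the dimension. A variant covers rank-one quadratic updates of a positive definite covariance bound. For unrestricted supports, affine pieces and constant bounds on the innovations, a semidefinite program reaches relative error $\varepsilon$ at size $K^{O(T^4/\varepsilon)}$ times a polynomial. Under the Satisfiability Hypothesis, no algorithm lowers either power of $1/\varepsilon$, for any fixed $T\ge2$.

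**Keywords** Distributionally Robust Optimization · Connected Sets · Approximation Hierarchies

## 1 Introduction

Distributionally robust optimization (DRO) protects a decision against all distributions in an ambiguity set. For a single period, sets defined by a convex support and two moments are well understood. If the cost is a maximum of concave functions of the uncertainty, the robust constraint has a tractable convex reformulation [7, 16].

Over several periods, the moments often depend on what has been observed. Nohadani and Sharma [11] model this with connected uncertainty (CU) sets. Their Theorem 1 dualizes the nested worst-case expectation exactly. However, its dual variables are arbitrary functions of the preceding realization, so the reformulation is infinite dimensional. To compute, they restrict these functions to constants. No error bound accompanies this restriction, and finding a violated constraint can still be a nonconvex problem. Discretizing the realizations instead has a cost exponential in their dimension.

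In this paper, we let the dual variables depend on the *indices of the active cost pieces* in several copies of the future. These indices take finitely many values, whatever the dimension. The following example shows why they help.

**Example:** Let $d_1\in[-1,1]$ have mean $0$. Let $d_2\in[-2,2]$ have conditional mean $d_1$ and conditional variance at most $1$. The worst case of $\mathbb E|d_2|$ is $\sqrt2$. Constant multipliers on $d_2-d_1$ and $(d_2-d_1)^2$ enforce the moment conditions only on average. They cannot exclude $d_1=\pm1$, $d_2=2d_1$, which costs $2$. Now draw several copies of $d_2$ from one $d_1$. Under the spurious law, the sign of the first copy predicts $d_2-d_1$ in the second. A multiplier that depends on this sign penalizes the violation.

Table 1 summarizes the results. They need more structure than Theorem 1 of [11], and in general they are exact only in the limit. In return, the systems are finite dimensional, their separation problems are convex, and their error is controlled.

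| Setting | Error at level $N$ | Size, up to polynomial factors | Lower bound |
|---|---|---|---|
| Compact supports, concave covariance bound | $O(N^{-1/2})$, Theorem 1 | $K^{O(N^{T-1})}$ | Theorem 4 |
| Compact supports, rank-one quadratic update | $O(N^{-1/2})$, Theorem 2 | $(KN)^{O(N^{T-1})}$ | none given |
| Unrestricted supports, affine pieces | $O(N^{-1})$ relative, Theorem 3 | $K^{O(NT^2)}$ | Theorem 5 |

**Table 1** Results under the assumptions of Sect. 2, for $K\ge2$.

Earlier work on multistage DRO treats other structures. Xin and Goldberg [17] solve an inventory model with martingale demand, and Yu and Shen [18] let the moments depend on decisions. Zhang and Sun [20] count calls to a single-stage oracle under stagewise independence. One-period moment problems are NP-hard when a recourse problem defines the cost implicitly [5], whereas our hard instances list all pieces. We know of no earlier approximation of the CU constraint with several pieces that reaches a prescribed accuracy at a size polynomial in the dimension.

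Several of our tools come from elsewhere. The tree in Theorem 1 is the conditional sampling tree of stochastic programming [13]. Its analysis adapts the conditioning argument of correlation rounding [2] and of de Finetti hierarchies for bilinear optimization [4, 19]. What we add is the nesting over periods and an exact repair of the conditional moment constraints. Theorem 3 combines the multinomial grid for quadratic optimization over a simplex [6, 10] with a martingale of posteriors, as in games with incomplete information [1].

**Notation.** We write $[K]=\{1,\dots,K\}$, $\mathbf e_i$ for a unit vector and $\mathbf 1$ for the vector of ones. A dot denotes the entrywise inner product, and $\mathbb S^m_+$ is the positive semidefinite cone. Unmarked norms are Euclidean for vectors and spectral for matrices. Absolute values and inequalities of vectors are componentwise.

## 2 DRO with CU Sets

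Let $d_0$ be known and $\Xi_0=\{d_0\}$. Given $d_{t-1}=d$, the distribution of $d_t\in\mathbb R^m$ lies in

$$
\mathcal U_t(d)=\Big\{P\ \Big|\ P(\Xi_t)=1,\ \ \underline\mu_t(d)\le\mathbb E_P[d_t]\le\overline\mu_t(d),\ \ \mathbb E_P\big[(d_t-\mu_t(d))(d_t-\mu_t(d))^\top\big]\preceq\Sigma_t(d)\Big\}.\tag{D}
$$

We keep the last condition in this centered form. The uncentered form used in the derivation of [11] agrees with it when the mean equals $\mu_t(d)$, but not in general.

For here-and-now decisions $x=(x_1,\dots,x_T)$, define

$$
g_{T+1}=0,\qquad W_t(d)=h_t(x_t,d)+g_{t+1}(d),\qquad g_t(d)=\sup_{P\in\mathcal U_t(d)}\mathbb E_P[W_t].
$$

The constraint reformulated in Theorem 1 of [11] is

$$
V(x):=g_1(d_0)\le B.\tag{C-DRO}
$$

We omit $x$ when it is fixed. Sections 2.1 and 2.2 use the following assumptions.

**(A1)** $h_t=\max_{k\in[K]}h_{tk}$, where each $h_{tk}(x_t,d)$ is convex in $x_t$, and continuous and concave in $d$.

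**(A2)** Each $\Xi_t$ is compact and convex, and the parameters in (D) are continuous on $\Xi_{t-1}$. The center $\mu_t$ is affine and maps $\Xi_{t-1}$ into $\Xi_t$. Moreover, $\Sigma_t\succeq0$ and $\underline\mu_t\le\mu_t\le\overline\mu_t$, with $\underline\mu_t$ convex and $\overline\mu_t$ concave.

The sets (D) are then nonempty and have a compact graph, so each $g_t$ is bounded and upper semicontinuous. By Richter's theorem [12], the expectations of finitely many integrable functions can be matched by a finitely supported distribution. The suprema can therefore be restricted to such distributions.

Call an adapted process on a finite filtered probability space *admissible* if the law of $d_t$ given $\mathcal F_{t-1}$ lies in $\mathcal U_t(d_{t-1})$. Backward induction gives

$$
V=\sup_{\text{admissible}}\ \mathbb E\sum_{t=1}^Th_t(d_t),\tag{1}
$$

and shows that Markov chains suffice.

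We also use Sion's theorem [14]. If a function is continuous and concave on a compact convex set in one argument, and continuous and convex on a convex set in the other, then the maximum over the first and the infimum over the second commute.

### 2.1 Reformulation

This section makes the following assumption, whose second part is a quantitative interior condition.

**(A3)** Each $\Sigma_t$ is concave in the semidefinite order, for example constant. For $t\ge2$ there is $r_t>0$ such that every $d\in\Xi_{t-1}$ satisfies at least one of:

- (a) $\Sigma_t(d)\succeq r_t^2I$;
- (b) $\Xi_t$ contains the ball of radius $r_t$ around $\mu_t(d)$.

Set $r_1=1$. Choose $\rho_t$ so that $\mu_t(\Xi_{t-1})$ lies in a ball of radius $\rho_tr_t$. The range of the remaining costs is

$$
H_t(x)=\sum_{j=t}^T\Big(\max_{k,\ d\in\Xi_j}h_{jk}(x_j,d)-\min_{k,\ d\in\Xi_j}h_{jk}(x_j,d)\Big).
$$

To express the moment conditions compactly, let $\Lambda=\mathbb R^m_+\times\mathbb R^m_+\times\mathbb S^m_+$ and

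$$
c_t(d,d')=\Big(\overline\mu_t(d)-d',\ \ d'-\underline\mu_t(d),\ \ \Sigma_t(d)-(d'-\mu_t(d))(d'-\mu_t(d))^\top\Big).
$$

The cone $\Lambda$ is self-dual, and $c_t$ is jointly concave in the order it defines. A distribution on $\Xi_t$ lies in $\mathcal U_t(d)$ exactly when $\mathbb E\,c_t(d,d_t)\in\Lambda$.

Fix an integer $N\ge1$. Consider the tree whose root is in period $1$ and whose nodes before period $T$ have $N$ children each. Number its $L=1+N+\dots+N^{T-1}$ nodes in depth-first preorder, so that the subtree of $v$ is an interval $\{v,\dots,v^+\}$. Node $v$ has period $t(v)$, parent $v^-$ and weight $w_v=N^{1-t(v)}$. The weights of each period sum to one. Set $1^-=0$ and $z_0=d_0$.

For each node $v$ and each string $k_{<v}=(k_1,\dots,k_{v-1})\in[K]^{v-1}$, introduce a variable $\lambda_v(k_{<v})\in\Lambda$. Consider the system

$$
\sum_{v=1}^Lw_v\Big[h_{t(v),k_v}(x_{t(v)},z_v)+\lambda_v(k_{<v})\cdot c_{t(v)}(z_{v^-},z_v)\Big]\le B\qquad\forall k\in[K]^L,\ \ \forall z\in\prod_{v=1}^L\Xi_{t(v)}.\tag{F}
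$$

Its left side is convex in $(x,\lambda)$ and concave in $z$. Let $V_N(x)$ be the infimum of all $B$ for which (F) has a solution $\lambda$.

**Theorem 1** *Under (A1)–(A3), for every $x$ and $N\ge1$,*

$$
V(x)\le V_N(x)\le V(x)+\frac1{\sqrt N}\sum_{t=2}^T\rho_tH_t(x).
$$

Subtracting a constant from all pieces of one period shifts $V$ and $V_N$ equally. In the proofs we therefore assume $\min_{k,d}h_{tk}=0$, so that $W_t$ and $g_t$ take values in $[0,H_t]$. Two lemmas prepare the argument.

**Lemma 1** *For $y,y'\in\Xi_t$ and $\theta\in[0,1]$, we have $W_t(\theta y+(1-\theta)y')\ge\theta W_t(y)$.*

*Proof* We use backward induction.

*Base case* ($t=T$): Every $h_t$ has the stated property, because its pieces are concave and nonnegative.

*Inductive case:* Let $y_\theta=\theta y+(1-\theta)y'$. Let $d$ have a law in $\mathcal U_{t+1}(y)$, and set $d_\theta=\theta d+(1-\theta)\mu_{t+1}(y')\in\Xi_{t+1}$. Since $c_{t+1}(y',\mu_{t+1}(y'))\in\Lambda$, concavity gives $\mathbb E\,c_{t+1}(y_\theta,d_\theta)\in\Lambda$. Hence

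$$
g_{t+1}(y_\theta)\ge\mathbb EW_{t+1}(d_\theta)\ge\theta\,\mathbb EW_{t+1}(d).
$$

Take the supremum over the law of $d$ and add the inequality for $h_t$. □

The next lemma bounds what is gained when the preceding state may fluctuate together with the new realization.

**Lemma 2** *Let $(s,y)$ be a finitely valued random pair in $\Xi_{t-1}\times\Xi_t$ with $\mathbb E\,c_t(s,y)\in\Lambda$. Let $a=\mathbb Es$ and $\eta=(\mathbb E\|\mu_t(s)-\mu_t(a)\|^2)^{1/2}$. Then*

$$
\mathbb EW_t(y)\le(1+\eta/r_t)\,g_t(a).
$$

*Proof* Write $r=r_t$, $\mu=\mu_t(a)$, $e=\mu_t(s)-\mu$ and $\xi=y-\mu_t(s)$. Then $\mathbb Ee=0$, and Jensen's inequality gives

$$
\underline\mu_t(a)\le\mathbb Ey\le\overline\mu_t(a),\qquad\mathbb E\,\xi\xi^\top\preceq\Sigma_t(a).
$$

Every point of the segment from $\mu$ to $\mathbb Ey$ thus satisfies the mean bounds at $a$. If $\eta=0$, as is always the case for $t=1$, the law of $y$ lies in $\mathcal U_t(a)$ and we are done. Otherwise we apply (A3) at $a$.

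*Case (a):* For every vector $u$, Minkowski's inequality gives

$$
\big(\mathbb E(u^\top(y-\mu))^2\big)^{1/2}\le\sqrt{u^\top\Sigma_t(a)u}+\eta\|u\|\le(1+\eta/r)\sqrt{u^\top\Sigma_t(a)u}.
$$

With $\theta=(1+\eta/r)^{-1}$, the law of $\theta y+(1-\theta)\mu$ therefore lies in $\mathcal U_t(a)$. Lemma 1 yields $g_t(a)\ge\theta\,\mathbb EW_t(y)$.

*Case (b):* Use the random factor $\theta=r/(r+\|e\|)$, and set $\tilde y=\mu+\theta\xi$. Where $e=0$, we have $\tilde y=y$. Elsewhere,

$$
\tilde y=\theta y+(1-\theta)\big(\mu-re/\|e\|\big).
$$

Thus $\tilde y\in\Xi_t$, and $W_t(\tilde y)\ge\theta W_t(y)$ by Lemma 1.

Now reweight the probabilities by $1/(\theta Z)$, where $Z=\mathbb E[1/\theta]\in[1,1+\eta/r]$. Under the new probabilities, $\tilde y$ has mean $\mu+(\mathbb Ey-\mu)/Z$. Its second moment about $\mu$ is $\mathbb E[\theta\xi\xi^\top]/Z\preceq\Sigma_t(a)$. Its law therefore lies in $\mathcal U_t(a)$, and

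$$
g_t(a)\ge\mathbb E[W_t(\tilde y)/\theta]/Z\ge\mathbb EW_t(y)/Z.\qquad\square
$$

*Proof of Theorem 1*

*Step 1 (conservativeness):* Suppose (F) holds, and take an admissible Markov chain. Generate $z_1,\dots,z_L$ in order, drawing $z_v$ from the transition law at $z_{v^-}$ with fresh randomness. Let $k_v$ be the first active piece at $z_v$.

Given $z_1,\dots,z_{v-1}$, the multiplier $\lambda_v(k_{<v})$ is fixed, and the expectation of $c_{t(v)}(z_{v^-},z_v)$ lies in $\Lambda$. The multiplier terms in (F) thus have nonnegative expectation. Each $z_v$ is distributed as $d_{t(v)}$, so $\mathbb E\sum_th_t(d_t)\le B$. By (1), $V\le V_N$.

*Step 2 (minimax):* Replace the maximum over $(k,z)$ in (F) by a maximum over probability measures on this compact set, and apply Sion's theorem. For a fixed measure, the infimum over $\lambda$ is $-\infty$ unless

$$
\mathbb E\big[c_{t(v)}(z_{v^-},z_v)\,\big|\,\mathcal G_{v-1}\big]\in\Lambda\quad\text{for all }v,\tag{2}
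$$

where $\mathcal G_j$ is generated by $k_1,\dots,k_j$. Hence some measure satisfies (2) and $V_N=\sum_vw_v\mathbb E\,h_{t(v),k_v}(z_v)$. We work with this measure from now on.

*Step 3 (one node):* Fix $v$ and let $t=t(v)$. The forecasts of the parent state before and after the subtree of $v$ are

$$
a_v=\mathbb E[z_{v^-}\mid\mathcal G_{v-1}],\qquad b_v=\mathbb E[z_{v^-}\mid\mathcal G_{v^+}].
$$

Let $\eta_v=(\mathbb E\|\mu_t(b_v)-\mu_t(a_v)\|^2)^{1/2}$. For $v\le j\le v^+$, set $s=\mathbb E[z_{v^-}\mid\mathcal G_j]$ and $y=\mathbb E[z_v\mid\mathcal G_j]$.

By (2) and Jensen's inequality, $\mathbb E[c_t(s,y)\mid\mathcal G_{v-1}]\in\Lambda$. Also $\mathbb E[s\mid\mathcal G_{v-1}]=a_v$. Since $s=\mathbb E[b_v\mid\mathcal G_j]$, we have $\mathbb E\|\mu_t(s)-\mu_t(a_v)\|^2\le\eta_v^2$. Apply Lemma 2 on each atom of $\mathcal G_{v-1}$ and average, using $g_t\le H_t$ and the Cauchy–Schwarz inequality. This gives

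$$
\mathbb EW_t(y)\le\mathbb Eg_t(a_v)+H_t\eta_v/r_t.
$$

Because $k_v$ is $\mathcal G_j$-measurable, concavity also gives $\mathbb Eh_{t,k_v}(z_v)\le\mathbb Eh_t(y)$.

If $v$ is a leaf, take $j=v$. Otherwise take $j=v'-1$ for a child $v'$, so that $y=a_{v'}$, and average over the children. In both cases,

$$
\mathbb Eh_{t,k_v}(z_v)+\frac1N\sum_{v'\text{ child of }v}\mathbb Eg_{t+1}(a_{v'})\le\mathbb Eg_t(a_v)+H_t\eta_v/r_t.\tag{3}
$$

*Step 4 (summation):* Multiply (3) by $w_v$ and sum over $v$. The terms in $g$ cancel except at the root, so

$$
V_N\le g_1(d_0)+\sum_vw_vH_{t(v)}\eta_v/r_{t(v)}.
$$

At the root, $\eta_1=0$. Let $v_1<\dots<v_N$ be the children of a node $u$, and let $t$ be their period. The depth-first order gives $b_{v_i}=a_{v_{i+1}}$. The vectors $\mu_t(b_{v_i})-\mu_t(a_{v_i})$ are therefore successive increments of the martingale $\mathbb E[\mu_t(z_u)\mid\mathcal G_j]$. They are orthogonal, so

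$$
\sum_{i=1}^N\eta_{v_i}^2\le\mathbb E\|\mu_t(z_u)-\mathbb E\mu_t(z_u)\|^2\le\rho_t^2r_t^2.
$$

The average of the $\eta_{v_i}$ is thus at most $\rho_tr_t/\sqrt N$. Since the weights of each period sum to one, the theorem follows. □

System (F) has at most $LK^{L-1}$ multipliers, each with $O(m^2)$ entries. Checking it amounts to $K^L$ concave maximization problems in $mL$ variables. Under the usual constraint qualification, each can be dualized into explicit convex constraints [3].

Error $\varepsilon$ is reached once $N\ge(\sum_t\rho_tH_t/\varepsilon)^2$. For bounded $T$, $\rho_t$ and $H_t$, and for $K\ge2$, the size is then $K^{O(\varepsilon^{-2(T-1)})}\operatorname{poly}(m)$. The dimension does not appear in the error bound, although $\rho_t$ and $H_t$ may grow with it in particular models.

### 2.2 Matrix Dependence

Section 2.2 of [11] also considers covariance bounds containing a term $\alpha dd^\top$, which is not concave. We treat such bounds by replacing (A3) with the following.

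**(A3′)** $\Sigma_t(d)=C_t(d)+f_t(d)f_t(d)^\top$, where the vector $f_t$ is affine, $C_t$ is concave, and $C_t\succeq r^2I$ for some $r>0$.

Choose $\rho\ge1$ such that, for all $t$, $\operatorname{diam}\Xi_t\le\rho r$ and $\|f_t\|\le\rho r$ on $\Xi_{t-1}$. Let $\tau=\rho/\sqrt N$ and $\beta=1+2\rho\tau$. The grid $\Gamma=\tau\mathbb Z\cap[-\rho,\rho]$ has at most $2\sqrt N+1$ points.

For $u\in\Gamma$, define $c_t^u$ by replacing the third component of $c_t$ with

$$
\beta^2\operatorname{diag}(C_t(d),1)-\psi\psi^\top,\qquad\psi=\psi_t^u(d,d')=\begin{pmatrix}d'-\mu_t(d)-uf_t(d)\\u\end{pmatrix}.
$$

For fixed $u$, this is jointly concave in $(d,d')$. In (F), give node $v$ the label $(k_v,u_v)\in[K]\times\Gamma$ and use $c^{u_v}_{t(v)}$. Let $\lambda_v$ depend on all earlier labels, and enlarge the last factor of $\Lambda$ to $\mathbb S_+^{m+1}$. Denote the resulting value by $V_N'$.

**Theorem 2** *Under (A1), (A2) and (A3′), for every $x$ and $N\ge1$,*

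$$
V(x)\le V'_N(x)\le V(x)+\frac{8\rho^2}{\sqrt N}\sum_{t=1}^TH_t(x).
$$

*Proof* We follow the four steps above, with the same normalization.

In Step 1, we must also choose $u_v$. Fix the parent state $d$ and drop it from the notation. Let $\xi=d_t-\mu_t$, $D=\operatorname{diag}(C_t,1)$ and $G=[I\ \ f_t]$, so that $\Sigma_t=GDG^\top$.

The number $u^0=f_t^\top\Sigma_t^{-1}\xi$ satisfies $|u^0|\le\rho$, because $\|\Sigma_t^{-1/2}f_t\|\le1$ and $\|\Sigma_t^{-1/2}\xi\|\le\rho$. The vector $\psi^{u^0}=DG^\top\Sigma_t^{-1}\xi$ has second moment at most $DG^\top(GDG^\top)^{-1}GD\preceq D$. Round $u^0$ toward zero to $u\in\Gamma$. Then

$$
\|D^{-1/2}(\psi^u-\psi^{u^0})\|\le\tau\sqrt{\rho^2+1}\le\beta-1.
$$

By Minkowski's inequality, $\psi^u$ has second moment at most $\beta^2D$. Step 1 now gives $V\le V_N'$. Step 2 is unchanged, with $\mathcal G_j$ generated by the new labels.

In Step 3, $u=u_v$ is $\mathcal G_j$-measurable. On each atom of $\mathcal G_{v-1}$, we thus have $\mathbb E\,c_t^u(s,y)\in\Lambda$ and $\mathbb Es=a:=a_v$. Write

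$$
y-\mu_t(a)=[I\ \ f_t(a)]\,\psi_t^u(s,y)+e,\qquad e=\mu_t(s)-\mu_t(a)+u\big(f_t(s)-f_t(a)\big).
$$

By concavity of $C_t$, the first term has second moment at most $\beta^2\Sigma_t(a)$. With $\eta=(\mathbb E\|e\|^2)^{1/2}$, the sum has second moment at most $(\beta+\eta/r)^2\Sigma_t(a)$. As before, $\mathbb Ey$ satisfies the mean bounds at $a$.

Mix the law of $y$, with weight $\theta=(\beta+\eta/r)^{-2}$, and the point mass at $\mu_t(a)$. The mixture lies in $\mathcal U_t(a)$. Since $0\le W_t\le H_t$,

$$
\mathbb EW_t(y)\le g_t(a)+(1-\theta)H_t\le g_t(a)+2(\beta-1+\eta/r)H_t.
$$

This inequality replaces Lemma 2.

Finally, apply the orthogonality argument of Step 4 to both $\mu_t$ and $f_t$, whose ranges lie in balls of radius $\rho r$. Since $|u|\le\rho$, the average of $\eta$ over atoms and siblings is at most $(1+\rho)\rho r/\sqrt N\le2\rho^2r/\sqrt N$. At the root, $\eta=0$. Together with $\beta-1=2\rho^2/\sqrt N$, this proves the bound. □

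### 2.3 Center Dependence

When only the center depends on the past and the supports are unrestricted, both the rate and the size improve. This section replaces the previous assumptions with the following.

**(A4)** For $t\ge1$, $\Xi_t=\mathbb R^m$, the center $\mu_t$ is affine, and the mean bounds are $\mu_t\pm\delta_t$. The parameters $\delta_t\ge0$ and $\Sigma_t\succeq0$ are constant. Each $h_t$ is a maximum of $K$ functions that are separately affine in $x_t$ and in $d$.

No interior condition is needed. The functions $g_t$ are finite, convex and Lipschitz, so (1) remains valid.

The states are affine in the innovations $\xi_t=d_t-\mu_t(d_{t-1})$. With $M=K^T$, we can therefore write

$$
\sum_th_t(x_t,d_t)=\max_{\omega\in[M]}\Big\{b_\omega+\sum_t\xi_t^\top Y_t\mathbf e_\omega\Big\},\tag{4}
$$

where $b\in\mathbb R^M$ and $Y_t\in\mathbb R^{m\times M}$ are affine in $x$. The nominal cost is $V^0=\max_\omega b_\omega\le V$.

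Let $\kappa=N/(N+1)$. Let $\Delta_N$ be the set of probability vectors in $\mathbb R^M$ whose entries are multiples of $1/N$. For $\hat p_1,\dots,\hat p_{T-1}\in\Delta_N$ and $\omega\in[M]$, set $\hat p_T=\mathbf e_\omega$ and

$$
X_t=\mathbf e_\omega\mathbf e_\omega^\top-\kappa(\mathbf e_\omega-\hat p_t)(\mathbf e_\omega-\hat p_t)^\top.
$$

Introduce variables $(q_t,R_t,Z_t)$ for each value of $\hat p_{<t}$. For all $\hat p_1,\dots,\hat p_{T-1}$ and $\omega$, require

$$
b_\omega+\sum_{t=1}^T\big(\delta_t^\top|q_t|+R_t\cdot\Sigma_t+Z_t\cdot X_t\big)\le B,\tag{5}
$$

$$
\begin{pmatrix}R_t&\frac12(Y_t-q_t\mathbf 1^\top)\\\frac12(Y_t-q_t\mathbf 1^\top)^\top&Z_t\end{pmatrix}\succeq0,\qquad t=1,\dots,T.\tag{6}
$$

This is a semidefinite system in $x$ and the new variables. Let $\hat V_N(x)$ be the infimum of all feasible $B$.

**Theorem 3** *Under (A4), for every $x$ and $N\ge1$,*

$$
V(x)\le\hat V_N(x)\le V(x)+2\Big[\big(1+\tfrac1N\big)^{T(T-1)}-1\Big]\big(V(x)-V^0(x)\big).
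$$

For the proof, let $\Psi_t(X)$ be the infimum of $\delta_t^\top|q_t|+R_t\cdot\Sigma_t+Z_t\cdot X$ subject to (6). Since $Z_t\succeq0$, it is monotone in the semidefinite order.

**Lemma 3** *Let $p$ be a random probability vector on a finite probability space. There is a random vector $\xi$ on that space with*

$$
|\mathbb E\xi|\le\delta_t,\qquad\mathbb E\xi\xi^\top\preceq\Sigma_t,\qquad\mathbb E\,\xi^\top Y_tp\ge\Psi_t(\mathbb E\,pp^\top).
$$

*Proof* Let $\pi_\epsilon$ be the maximum of $\mathbb E\xi^\top Y_tp$ under the relaxed bounds $\delta_t+\epsilon\mathbf 1$ and $\Sigma_t+\epsilon I$. For $\epsilon>0$, $\xi=0$ is a Slater point. Lagrangian duality gives $q$ and $R\succeq0$ with

$$
\pi_\epsilon\ge\delta_t^\top|q|+R\cdot\Sigma_t+\mathbb E\sup_{y\in\mathbb R^m}\{y^\top(Y_tp-q)-y^\top Ry\}.
$$

Replacing $R$ by $R'=R+\epsilon I$ lowers the supremum to $p^\top Zp$, where

$$
Z=\tfrac14(Y_t-q\mathbf 1^\top)^\top(R')^{-1}(Y_t-q\mathbf 1^\top).
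$$

The triple $(q,R',Z)$ satisfies (6), so $\Psi_t(\mathbb Epp^\top)\le\pi_\epsilon+\epsilon\operatorname{tr}\Sigma_t$. By compactness, $\pi_\epsilon\to\pi_0$ as $\epsilon\to0$, and $\pi_0$ is attained. □

*Proof of Theorem 3*

*Step 1 (conservativeness):* Suppose (5) and (6) hold, and take an admissible process. Let $\omega$ be the first maximizer in (4), and let $p_t=\mathbb E[\mathbf e_\omega\mid\mathcal F_t]$. For $t<T$, let $\hat p_t$ be the empirical distribution of $N$ fresh draws from $p_t$.

Given $\mathcal F_t$ and $\hat p_{<t}$, these draws and $\omega$ are independent with law $p_t$. The conditional second moment of $\mathbf e_\omega-\hat p_t$ is thus $\kappa^{-1}(\operatorname{diag}p_t-p_tp_t^\top)$, and $X_t$ has conditional mean $p_tp_t^\top$. The latter also holds for $t=T$.

Testing (6) with the vector $(\xi_t,-p_t)$ gives

$$
\xi_t^\top Y_tp_t\le q_t^\top\xi_t+\xi_t^\top R_t\xi_t+p_t^\top Z_tp_t.
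$$

The moment bounds on $\xi_t$ remain valid given $\mathcal F_{t-1}$ and $\hat p_{<t}$. Therefore

$$
\mathbb E\,\xi_t^\top Y_t\mathbf e_\omega\le\mathbb E\big[\delta_t^\top|q_t|+R_t\cdot\Sigma_t+Z_t\cdot X_t\big].
$$

Summing over $t$ and using (5) gives $V\le\hat V_N$.

*Step 2 (minimax):* By Sion's theorem, some law of $(\hat p_1,\dots,\hat p_{T-1},\omega)$ satisfies

$$
\hat V_N=\mathbb Eb_\omega+\sum_t\mathbb E\,\Psi_t\big(\mathbb E[X_t\mid\mathcal G_{t-1}]\big),\tag{7}
$$

where $\mathcal G_t$ is now generated by $\hat p_1,\dots,\hat p_t$. Let $p_t=\mathbb E[\mathbf e_\omega\mid\mathcal G_t]$. A second moment about $\hat p_t$ dominates the covariance, so

$$
\mathbb E[X_t\mid\mathcal G_t]\preceq\kappa\,p_tp_t^\top+(1-\kappa)\operatorname{diag}p_t.\tag{8}
$$

*Step 3 (random disclosure):* The right side of (8) is the second moment of the posterior of $\omega$ when $\omega$ is disclosed with probability $1-\kappa$. To use this, take an independent time $\tau\in[T+1]$ with $\Pr(\tau>t)=\kappa^t$ for $t\le T$. Let $\mathcal F_t$ record $\mathcal G_t$, the events $\{\tau=j\}$ for $j\le t$, and the value of $\omega$ if $\tau\le t$.

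The posterior $\tilde p_t=\mathbb E[\mathbf e_\omega\mid\mathcal F_t]$ equals $p_t$ if $\tau>t$, and $\mathbf e_\omega$ otherwise. By (8),

$$
\mathbb E[\tilde p_t\tilde p_t^\top\mid\mathcal F_{t-1}]\succeq\mathbb E[X_t\mid\mathcal G_{t-1}]\quad\text{on }\{\tau\ge t\}.
$$

On each atom of $\mathcal F_{t-1}$ in this event, apply Lemma 3 to $\tilde p_t$, with the atoms of $\mathcal F_t$ as sample points. Let $\xi_t$ be the resulting vector multiplied by $s_t=\kappa^{1-t}$, and set $\xi_t=0$ on $\{\tau<t\}$.

Since $\Pr(\tau\ge t)=1/s_t$, the expectation $\mathbb E\,\xi_t^\top Y_t\mathbf e_\omega$ is at least the $t$-th summand of (7). The expected cost (4) of this process is therefore at least $\hat V_N$. Its conditional moments obey the inflated bounds $s_t\delta_t$ and $s_t^2\Sigma_t$.

*Step 4 (thinning):* Take independent Bernoulli variables $\chi_t$ with means $s_t^{-2}$, each revealed in its own period. The innovations $\chi_t\xi_t$ are admissible. All $\chi_t$ equal one with probability $\theta=\kappa^{T(T-1)}$.

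On the complementary event, bound (4) from below by a piece $\omega^0$ with $b_{\omega^0}=V^0$. With $\gamma_t=(\mathbb E\xi_t)^\top Y_t\mathbf e_{\omega^0}/s_t$, we obtain

$$
V\ge\theta\hat V_N+(1-\theta)V^0+\sum_t(s_t^{-2}-\theta)s_t\gamma_t.
$$

Here $0\le(s_t^{-2}-\theta)s_t\le1-\theta$. The deterministic innovations $\pm\mathbb E\xi_t/s_t$ are admissible for all choices of signs, so $\sum_t|\gamma_t|\le V-V^0$. Rearranging gives $\theta(\hat V_N-V)\le2(1-\theta)(V-V^0)$, as claimed. □

The system has at most $M^{N(T-1)+1}$ constraints (5) and $TM^{N(T-1)}$ blocks (6) of order $m+M$. For $\varepsilon\le1$, the choice $N=\lceil4T^2/\varepsilon\rceil$ gives error at most $\varepsilon(V-V^0)$ at size $K^{O(T^4/\varepsilon)}\operatorname{poly}(m,T)$. The error is thus a prescribed fraction of the price of robustness, uniformly in $x$ and in the data.

## 3 Complexity of DRO with CU Sets

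We now show that the powers of $1/\varepsilon$ obtained from Theorems 1 and 3 cannot be lowered, even for evaluating $V$ at a fixed decision. Throughout, $S$ is the encoding length of an instance.

The Satisfiability Hypothesis (SH) states that for no $\gamma>0$ can 3SAT with $\ell$ clauses be solved in time $2^{O(\ell^{1-\gamma})}$ [9, 15]. It is weaker than the exponential time hypothesis, which we do not use.

We rely on the following consequence of near-linear PCPs, given in the proof of [8, Theorem 6.1]. There are constants $c_1>c_0$ and a polynomial-time map from 3SAT formulas with $\ell$ clauses to 5-regular graphs with $n\le\ell^{1+o(1)}$ vertices. The maximum cut satisfies $\mathrm{mc}\ge c_1n$ for satisfiable formulas, and $\mathrm{mc}\le c_0n$ otherwise. Distinguishing these two cases is thus NP-hard, and under SH it is impossible in time $2^{O(n^{1-\gamma})}$ for any $\gamma>0$.

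Let $A$ be the signed edge–vertex incidence matrix of the graph, with columns $A_i$. Over sign vectors $z$,

$$
\max_z\|Az\|_1=2\,\mathrm{mc},\qquad\max_z\|Az\|^2=4\,\mathrm{mc}.\tag{9}
$$

Both reductions use a variance bound to force a nearly uniform choice of the active piece.

**Lemma 4** *Let $\iota\in[\nu]$ and $\zeta\in\mathbb R^\nu$ be random, with $\mathbb E\zeta_i^2\le1/\nu$ for all $i$. Let $\phi\in\mathbb R^\nu$ be fixed, with average entry $\bar\phi$. Then*

$$
\mathbb E\big[|\zeta_\iota|+\phi_\iota\big]\le1+\bar\phi+2\|\phi\|_\infty^2.
$$

*Proof* Let $q_i=\Pr(\iota=i)$ and $s_i=\sqrt{q_i}-\nu^{-1/2}$. The Cauchy–Schwarz inequality gives

$$
\mathbb E|\zeta_\iota|\le\sum_i\sqrt{q_i/\nu}=1-\tfrac12\|s\|^2,\qquad\mathbb E\phi_\iota-\bar\phi=\sum_is_i(\sqrt{q_i}+\nu^{-1/2})\phi_i\le2\|s\|\|\phi\|_\infty.
$$

Add the two bounds and maximize over $\|s\|$. □

### 3.1 Compact Supports

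**Theorem 4** *Assume SH, and fix $T\ge2$ and $\gamma\in(0,1)$. No algorithm computes $V$ within $\pm\varepsilon$ in time $S^{O(\varepsilon^{-2(T-1)+\gamma})}$ for all $\varepsilon\in(0,1)$ and all instances satisfying (A1)–(A3) with $\rho_t\le1$ and $H_t\le7T$. This holds even for polyhedral pieces, constant $\Sigma_t$, and supports that are products of balls or linear images of cubes.*

*Proof* The first period encodes a candidate solution of Max-Cut. Each later period copies one of $\nu$ blocks of the current vector, until a single coordinate remains.

*Construction:* Let $\nu$ be the smallest perfect square with $\nu^{T-1}\ge n$. Set $\sigma=\nu^{-1/2}$ and $n_t=\nu^{T-t}$. Add isolated vertices so that the graph has $n_1=\Theta(n)$ vertices. States are triples $d=(o,u,\zeta)\in\mathbb R^{n_1}\times\mathbb R^{n_1}\times\mathbb R^\nu$, and all mean bounds are $\mu_t\pm\mathbf 1$.

In period 1, let $h_1=0$, $\mu_1=0$, $\Sigma_1=I$ and

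$$
\Xi_1=\big\{\big(0,\ A^\top y/(5\sqrt{n_1}),\ 0\big)\ \big|\ \|y\|_\infty\le1\big\}.
$$

The entries of $A^\top y/5$ lie in $[-1,1]$. Hence $\Xi_1$ lies in the unit ball, and every distribution on it is allowed.

For $t\ge2$, let

$$
\Xi_t=\{\|o\|\le2,\ \|u\|\le1,\ \|\zeta\|\le1\},\qquad\mu_t(o,u,\zeta)=(u,0,0),\qquad\Sigma_t=\operatorname{diag}(0,I,I/\nu).
$$

Condition (b) holds with $r_t=\rho_t=1$. The costs are

$$
h_t=\max_{i\in[\nu]}\big\{|\zeta_i|-\sigma\,\ell_{ti}(o,u)\big\},\qquad\ell_{ti}(o,u)=\frac1{n_t}\sum_{j\le n_t}\big|\sqrt{n_t}\,u_j-\sqrt{n_{t-1}}\,o_{(i-1)n_t+j}\big|,
$$

with the additional term $\sigma|u_1|$ in period $T$. Each cost is a maximum of at most $4\nu$ concave polyhedral pieces. Since $\sigma\ell_{ti}\le\sigma\|u\|+\|o\|\le3$, all pieces take values in $[-5,2]$. The data are rational, and $S$ is polynomial in $n$.

*Upper bound:* Define

$$
\Phi_t(u)=\frac1{n_t}\sum_{j\le n_t}\min\{1,\sqrt{n_t}|u_j|\}.
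$$

The additional term equals $\sigma\Phi_T(u)$, and we count it as $g_{T+1}$ for this argument. We show by backward induction that, for $t=T+1,\dots,2$,

$$
g_t(o,u,\zeta)\le(T-t+1)(1+2\sigma^2)+\sigma\Phi_{t-1}(u).\tag{10}
$$

The case $t=T+1$ holds by definition. For $t\le T$, the next state $(o',u',\zeta')$ has $o'=u$ almost surely. As $\min\{1,|\cdot|\}$ is 1-Lipschitz,

$$
\sigma\Phi_t(u')-\sigma\ell_{ti}(u,u')\le\phi_i:=\frac\sigma{n_t}\sum_{j\le n_t}\min\big\{1,\sqrt{n_{t-1}}\,|u_{(i-1)n_t+j}|\big\}.
$$

Here $0\le\phi_i\le\sigma$ and $\bar\phi=\sigma\Phi_{t-1}(u)$. Lemma 4, with $\iota$ the maximizer in $h_t$, completes the induction. By (9) and norm duality, the maximum of $\Phi_1$ on $\Xi_1$ is $2\,\mathrm{mc}/(5n_1)$.

*Lower bound:* Start at a maximizer of $\Phi_1$. In each later period, draw $i\in[\nu]$ uniformly, and set $\zeta'=\pm\mathbf e_i$ with an independent fair sign. Set $o'=u$ and $u'_j=\sqrt\nu\,u_{(i-1)n_t+j}$ for $j\le n_t$, with all other entries zero.

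Then $|u'_j|\le n_t^{-1/2}$, so $\|u'\|\le1$. The cross moments of $u'$ and $\zeta'$ vanish, so the process is admissible. It has $\ell_{ti}=0$ at the drawn index, and $\mathbb E[\Phi_t(u')\mid u]=\Phi_{t-1}(u)$. Together with (10), this gives

$$
0\le V-(T-1)-\frac{2\sigma\,\mathrm{mc}}{5n_1}\le2(T-1)\sigma^2.
$$

For large $n$, the two Max-Cut cases give values of $V$ that differ by $\Omega(\sigma)$. An accuracy $\varepsilon=\Theta(\sigma)$ distinguishes them, and then $\varepsilon^{-2(T-1)}=\Theta(n)$. The assumed algorithm would take time $2^{O(n^{1-\gamma/(2T-2)}\log n)}$, contradicting SH. □

### 3.2 Unrestricted Supports

Without supports, the covariance bound must confine the first realization. The next lemma lets it act like a bound on the Euclidean norm. Its proof uses a standard construction of mutually unbiased bases.

**Lemma 5** *Given positive integers $\ell$ and $Q_0$, one can construct, in time polynomial in $\ell$ and $Q_0$, rational matrices $U_g\in\mathbb R^{m'\times\ell}$ with the following properties. First, $U_g^\top U_g=I$, and $\|U_g^\top U_{g'}\|\le1/Q_0$ for $g\ne g'$. Second, for every $v$, the average of $U_gvv^\top U_g^\top$ over $g$ is $\|v\|^2I/m'$.*

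*Proof* By padding with zeros, assume that $\ell$ is a power of two, and index the coordinates by binary vectors. Consider the $\ell^2$ signed permutations $(Pv)_i=(-1)^{b\cdot i}v_{i+a}$, with binary vectors $a,b$. Averaging $Pvv^\top P^\top$ over $b$ removes the off-diagonal entries. Averaging also over $a$ gives $\|v\|^2I/\ell$.

Take the smallest field $\mathbb F$ of characteristic two with order $Q\ge\max\{\ell^2,Q_0\}$. Assign distinct elements $\lambda_P\in\mathbb F$ to the matrices $P$. For $g=(P,\alpha,\beta)$ with $\alpha,\beta\in\mathbb F$, define

$$
w_g(y,y')=Q^{-1}(-1)^{\operatorname{Tr}(\lambda_Pyy'+\alpha y+\beta y')}\quad(y,y'\in\mathbb F),\qquad U_gv=Pv\otimes w_g.
$$

For fixed $P$, the vectors $w_g$ form an orthonormal basis of $\mathbb R^{Q^2}$. For different $P$, summing over $y'$ leaves exactly one value of $y$, so their inner products are $\pm1/Q$. Both properties follow, with $m'=\ell Q^2$. □

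**Theorem 5** *Fix $T\ge2$. Computing $V$ under (A4) is NP-hard. If SH holds and $\gamma\in(0,1)$, no algorithm computes $V$ within $\pm\varepsilon(V-V^0)$ in time $S^{O(\varepsilon^{-1+\gamma})}$ for all such instances and all $\varepsilon\in(0,1)$.*

*Proof* Periods of zero cost can be appended, so let $T=2$. Apply Lemma 5 with $\ell$ the number of edges and $Q_0=5n^2$. States are pairs $d=(u,\zeta)\in\mathbb R^{m'}\times\mathbb R^n$. Set

$$
\mu_1=0,\quad\mu_2(d)=d,\quad\delta_1=\delta_2=0,\quad\Sigma_1=\operatorname{diag}(I/m',0),\quad\Sigma_2=\operatorname{diag}(0,I/n).
$$

For a parameter $\sigma>0$, let $h_1=0$ and

$$
h_2=\max_i\{|\zeta_i|+\phi_i(u)\},\qquad\phi_i(u)=\sigma\max_g|u^\top U_gA_i|.
$$

There are polynomially many affine pieces, and $V^0=0$. We claim that

$$
1+\frac\sigma n\sqrt{4\,\mathrm{mc}}\le V\le1+\frac\sigma n\sqrt{4\,\mathrm{mc}+1}+10\sigma^2.\tag{11}
$$

*Lower bound:* Let $z$ be the sign vector of a maximum cut, and let $v=Az/\|Az\|$. In period 1, draw $u=\pm U_gv$ uniformly. In period 2, draw $\zeta=\pm\mathbf e_i$ uniformly. This process is admissible by Lemma 5, and $\sum_i\phi_i(u)\ge\sigma v^\top Az=\sigma\sqrt{4\,\mathrm{mc}}$.

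*Upper bound:* In any admissible process, $u$ is fixed in period 1 and $\mathbb E\|u\|^2\le1$. The component $\zeta$ is zero until period 2, so Lemma 4 applies conditionally on the first period. We have $\|\phi(u)\|_\infty\le\sigma\sqrt5\|u\|$.

Moreover, for suitable signs $z_i$ and indices $g(i)$,

$$
\sum_i\phi_i(u)\le\sigma\|u\|\,\Big\|\sum_iz_iU_{g(i)}A_i\Big\|.
$$

Expand the square of the last norm. Pairs with $g(i)\ne g(j)$ contribute at most $5n^2/Q_0=1$. The other pairs contribute $\mathbb E\|Az'\|^2$, where $z'$ is obtained by multiplying $z$ on each level set of $g(\cdot)$ by an independent fair sign. By (9), this is at most $4\,\mathrm{mc}$. Taking expectations over $u$ proves (11).

For some constant $c>0$ and large $n$, we have $\sqrt{4c_1n}-\sqrt{4c_0n+1}\ge c\sqrt n$. Choose a rational $\sigma=\Theta(n^{-1/2})$ with $\sigma\le c/(20\sqrt n)$. By (11), the two Max-Cut cases give values that differ by at least $\sigma c/(2\sqrt n)=\Omega(1/n)$, while $V\le2$. This proves NP-hardness.

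A relative accuracy $\varepsilon=\Theta(1/n)$ also distinguishes the cases. The assumed algorithm would reach it in time $2^{O(n^{1-\gamma}\log n)}$, contradicting SH. □

## 4 Conclusion

Under the convexity and interior assumptions of Sect. 2, the infinite dimensional reformulation of [11] can be replaced, to any accuracy, by conservative convex systems with finitely many variables. For a fixed horizon and bounded $\rho_t$ and $H_t$, the exponent of $K$ in Theorem 1 is of order $\varepsilon^{-2(T-1)}$. For the unrestricted affine model of Theorem 3, it is of order $\varepsilon^{-1}$. Under SH, neither power can be lowered.

Our upper bounds count the size of convex programs, not the bit complexity of solving them. These sizes grow quickly with the horizon, and we have not tested the systems numerically. Whether the rate in Theorem 2 is best possible remains open.

## References

1. Aumann, R.J., Maschler, M.: Repeated Games with Incomplete Information. MIT Press (1995)
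2. Barak, B., Raghavendra, P., Steurer, D.: Rounding semidefinite programming hierarchies via global correlation. In: Proc. FOCS, pp. 472–481 (2011)
3. Ben-Tal, A., den Hertog, D., Vial, J.P.: Deriving robust counterparts of nonlinear uncertain inequalities. Math. Prog. **149**, 265–299 (2015)
4. Berta, M., Borderi, F., Fawzi, O., Scholz, V.: Semidefinite programming hierarchies for constrained bilinear optimization. arXiv:1810.12197 (2018)
5. Bertsimas, D., Doan, X.V., Natarajan, K., Teo, C.P.: Models for minimax stochastic linear optimization problems with risk aversion. Math. Oper. Res. **35**(3), 580–602 (2010)
6. Bomze, I.M., de Klerk, E.: Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. J. Global Optim. **24**, 163–185 (2002)
7. Delage, E., Ye, Y.: Distributionally robust optimization under moment uncertainty with application to data-driven problems. Oper. Res. **58**(3), 595–612 (2010)
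8. Fotakis, D., Lampis, M., Paschos, V.Th.: Sub-exponential approximation schemes for CSPs: from dense to almost sparse. arXiv:1507.04391 (2015)
9. MIT Hardness Group, Brunner, J., Demaine, E.D., Frei, F., Gomez, T., Hecher, M., Li, J., Lynch, J.: ETH is dead, long live SH. arXiv:2611.02650 (2026)
10. Nesterov, Y.: Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper 2003/71 (2003)
11. Nohadani, O., Sharma, K.: Optimization under connected uncertainty. Preprint, to which our numbering refers. Revised version in INFORMS J. Optim. **4**(3), 326–346 (2022)
12. Richter, H.: Parameterfreie Abschätzung und Realisierung von Erwartungswerten. Blätter der DGVFM **3**, 147–162 (1957)
13. Shapiro, A.: On complexity of multistage stochastic programs. Oper. Res. Lett. **34**(1), 1–8 (2006)
14. Sion, M.: On general minimax theorems. Pacific J. Math. **8**, 171–176 (1958)
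15. Stearns, R.E., Hunt III, H.B.: Power indices and easier hard problems. Math. Systems Theory **23**, 209–225 (1990)
16. Wiesemann, W., Kuhn, D., Sim, M.: Distributionally robust convex optimization. Oper. Res. **62**(6), 1358–1376 (2014)
17. Xin, L., Goldberg, D.A.: Distributionally robust inventory control when demand is a martingale. arXiv:1511.09437 (2015)
18. Yu, X., Shen, S.: Multistage distributionally robust mixed-integer programming with decision-dependent moment-based ambiguity sets. arXiv:2002.12518 (2020)
19. Zeiss, J.A., Koßmann, G., Schwonnek, R., Plávala, M.: Finite de Finetti for convex bodies and polynomial optimization. arXiv:2601.15184 (2026)
20. Zhang, S., Sun, X.A.: On distributionally robust multistage convex optimization: new algorithms and complexity analysis. arXiv:2010.06759 (2020)
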